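\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\Z}{\mathcal Z}
\newcommand{\M}{\mathcal M}
\newcommand{\bz}{\mathbf z}

\begin{document}

\title{Identifiability and sparse estimation for linear Hawkes processes with finitely many hidden event types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stationary subcritical linear Hawkes process with finitely many event types that are never observed. The data are the pooled event times and possibly marks, such as texts, with unknown distributions. We prove that two such models with arbitrary integrable kernels have the same observed law if and only if they agree after deleting types that never occur, merging types with the same effect, and relabelling. No rank or anchor-word condition is needed, and the marks may be absent. The proof rests on Ax's theorem on exponentials of power series. For a finite mark set, compact classes of generalized exponential kernels, and a true model without redundant types, we also construct a sparse estimator. It finds the number of types and the zero pattern with error probability smaller than any power of the observation time $T$, and it estimates all baselines and kernels at the rate $T^{-1/2}$.
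\end{abstract}

\section{Introduction}

A multivariate Hawkes process \cite{Hawkes} describes events of several types that trigger one another. Its statistical theory usually takes the type of every event to be recorded. In that case second-order statistics determine the kernels \cite{BM}, and sparse graphs can be recovered even in high dimension \cite{BLM,Link}. For the generalized exponential marked Hawkes process (GEMHP) of \cite{Clinet}, Goda \cite{Goda} proved the oracle properties of the penalized method to ordinary method (P-O) estimator of \cite{SY}.

The main marked example in \cite{Goda} asks which topics of social media posts provoke further posts. A topic is not observed, however. The conditional probabilities of the topics given a text are assumed there to be known, and they replace the topic in the intensity. This leaves a basic question open. If excitation comes from the hidden topic itself, and neither the topics nor their number are known, do the data determine them and the network between them? Algorithms for such models have been proposed in \cite{YZ,He,Bed}, among others. We know of no general identifiability theorem for them.

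Related latent-variable models suggest that strong conditions should be necessary. Topic models for independent documents are identified through anchor words \cite{AGM}, rank conditions \cite{AMR}, or at least $2K-1$ words per document for $K$ topics \cite{VS}. Nonparametric hidden Markov models are identified when the transition matrix has full rank and the emission laws are linearly independent \cite{GCR} or distinct \cite{AHL}. For general aggregated Markov processes, linear changes of the hidden coordinates can preserve the observed law \cite{BK,IAK,Ryden}. For Hawkes processes, identification has been studied under other defects of observation, such as added Poisson noise \cite{Bonnet} and omitted common signals \cite{JL}. There the component of each event is recorded.

We show that the Hawkes process needs none of these conditions. Within the class of stationary subcritical linear models with finitely many types, we obtain the following.
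\begin{itemize}
\item The observed law determines the model up to deletion, merging and relabelling of types (Theorem \ref{main}). The kernels are arbitrary integrable functions and the mark distributions are unrestricted. For example, if all components of a multivariate Hawkes process are active and have different mean numbers of offspring, it is the unique smallest model for its pooled, unlabelled event times.
\item A model without redundant types is also identifiable to first order, in every $L^1$ direction (Theorem \ref{local}).
\item For such a model, a finite mark set and compact classes of GEMHP kernels, a three-step estimator selects the number of types and the hidden graph and is $\sqrt T$-consistent. It is asymptotically normal at regular parameter points (Theorem \ref{est}).
\end{itemize}

The difference from hidden Markov models comes from the Poisson law of the offspring. It makes the generating functions of the clusters solve a closed system of exponential equations. By a theorem of Ax \cite{Ax}, the exponentials generated by such a system have no unexpected linear relations. This use of Ax's theorem is familiar in exponential algebra \cite{Kirby}, and the idea that a nonlinearity can reveal hidden units appears for neural networks in \cite{Feff}. A Hawkes process with general kernels is an infinite system, to which the theorem does not apply directly. Our main step, Lemma \ref{step}, extracts a finite system from it and uses this system to uncover information about the label of each event.

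We assume throughout that every event is observed. The law of a mark may depend on the type of the event, the type of its parent, and the delay between them. We do not cover hidden versions of the Markov marks allowed in \cite{Goda}, which contain arbitrary hidden Markov chains. We make no claim of efficiency or of fast computation.

Section 2 defines the model and its reduction. Section 3 states the identifiability theorems, and Section 4 applies them to sparse estimation. Section 5 treats unlabelled networks and topics. All proofs are in Appendix A.

\section{Hawkes process with hidden types}

\subsection{Definition}

Let $\W$ be a standard Borel space of marks with a $\sigma$-finite measure $\kappa$. When two models are compared, we use a common $\kappa$.

\begin{definition}
A \emph{model} $M=(\mu,h)$ consists of a finite set $\Z$ of types and nonnegative integrable functions $\mu_y$ on $\W$ and $h_{yz}$ on $(0,\infty)\times\W$, for $y,z\in\Z$, such that the matrix
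\[
 \Phi_{yz}=\iint h_{yz}(t,w)\,dt\,\kappa(dw)
\]
has spectral radius less than $1$. Let $(N_y)_{y\in\Z}$ be the stationary Hawkes process in which events of type $y$ and mark $w$ have the intensity
\[
 \lambda_y(t,w)=\mu_y(w)+\sum_{z\in\Z}\int_{(-\infty,t)}h_{yz}(t-s,w)\,N_z(ds\times\W).
\]
The \emph{observed process} is $N=\sum_yN_y$, and its law is the \emph{observed law} of $M$.
\end{definition}

We use the cluster construction of \cite{HO}. Immigrants of type $y$ arrive with intensity $\mu_y$. An event of type $z$ has a Poisson process of children of type $y$, with intensity $h_{yz}$ in the delay and the mark. An immigrant and its descendants form a cluster, whose mean size is finite.

The basic case is $\mu_y(w)=\mu_yF_y(w)$ and $h_{yz}(t,w)=h_{yz}(t)F_y(w)$. Each event of type $y$ then carries an independent mark with density $F_y$. If $\W$ is a single point, only the pooled times are seen.

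\subsection{Reduced model}

A type is \emph{active} if it has a positive rate. Equivalently, it is the last element of a chain $z_0,\dots,z_n$ with $\mu_{z_0}\ne0$ and all $h_{z_jz_{j-1}}\ne0$. Deleting the inactive types does not change the observed law.

\begin{definition}
A partition of $\Z$ is \emph{lumpable} for $h$ if
\[
 \sum_{y\in Y}h_{yz}=\sum_{y\in Y}h_{yz'}\quad\text{a.e.}
\]
for every block $Y$ and every pair $z,z'$ lying in a common block. A model is \emph{reduced} if all its types are active and its only lumpable partition is the partition into singletons.
\end{definition}

A lumpable partition defines a merged model whose types are the blocks, with $\mu_Y=\sum_{y\in Y}\mu_y$ and $h_{YZ}=\sum_{y\in Y}h_{yz}$ for any $z\in Z$. The transpose of its mean matrix is the restriction of $\Phi^\top$ to vectors that are constant on blocks, so the merged model is subcritical. By the cluster construction it has the same observed law.

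Deleting and merging as long as possible gives a reduced model, which we call a \emph{reduction} of $M$. A model with $\mu=0$ reduces to the model with no types.

\begin{remark}\label{suff}
Types in a common block of a lumpable partition have the same total outgoing kernel $\sum_yh_{yz}$. Hence a model is reduced whenever its types are active and these totals are pairwise distinct.
\end{remark}

\section{Identifiability}

Our main result says that the operations of Section 2.2 account for all non-identifiability.

\begin{theorem}\label{main}
Two reduced models with the same observed law are equal, almost everywhere, up to a relabelling of the types. Consequently, the reduction of a model is unique up to relabelling, and two models have the same observed law if and only if they have the same reduction.
\end{theorem}

In particular, the reduction is the unique model with the smallest number of types that produces the observed law.

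Identifiability alone gives no rate of estimation, because the derivative of the observed law might degenerate. The next theorem excludes this. Let
\[
 \|M\|=\sum_y\|\mu_y\|_1+\sum_{y,z}\|h_{yz}\|_1 .
\]
A \emph{test function} is a measurable $u\colon\R\times\W\to[0,1]$ that equals $1$ outside a bounded time interval. The observed law is described by the generating functional
\[
 \psi_u(M)=E_M\prod_{(t,w)\in N}u(t,w).
\]
Formula (\ref{gf}) and Lemma \ref{smooth} below extend $\psi_u$ to a Fr\'echet differentiable function of signed $(\mu,h)$ near any model.

\begin{theorem}\label{local}
Let $M$ be reduced, and let $\dot M=(\dot\mu,\dot h)$ be any signed integrable direction. If $D\psi_u(M)\dot M=0$ for every test function $u$, then $\dot M=0$.
\end{theorem}

\section{Application to sparse estimation for the GEMHP}

In this section $\W$ is finite and $\kappa$ is the counting measure. We observe $N$ on $[0,T]$. The numbers $\mu_y(w)$ and the functions $h_{yz}(\cdot,w)$ are called the \emph{components} of a model. The set of vanishing components is its \emph{zero pattern}. It determines the graph between the hidden types.

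For an integer $m$ and a compact set $\mathbb B\subset\{\beta\in\mathbb C:\operatorname{Re}\beta>0\}$, let $\mathcal E_m$ be the set of real solutions of the equations
\[
 \prod_{a=1}^m\Big(\frac d{dt}+\beta_a\Big)f=0,\qquad \beta_1,\dots,\beta_m\in\mathbb B .
\]
By the Cayley--Hamilton theorem, $\mathcal E_m$ contains the GEMHP kernels $\langle A\,|\,e^{-tB}\rangle$ for real $m\times m$ matrices $A,B$ such that the spectrum of $B$ lies in $\mathbb B$.

\begin{assumption}\label{asm}
\begin{enumerate}
\item[(i)] For each $K\ge1$, $\M_K$ is a closed and bounded set of models with types $\{1,\dots,K\}$, for the norm $\|\cdot\|$. It is invariant under relabelling. Its kernels $h_{yz}(\cdot,w)$ belong to $\mathcal E_m$, and the spectral radius of $\Phi$ is bounded on $\M_K$ by a constant less than $1$.
\item[(ii)] The true model $M^*$ is reduced and belongs to $\M_{K^*}$ for an unknown $K^*$.
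\end{enumerate}
\end{assumption}

The decay rates may be unknown and may differ between edges. We need no identifiability of $(A,B)$, so the undefined decay rate of an absent edge causes no difficulty.

Let $u_1,u_2,\dots$ list all test functions that equal $1$ for $t<0$ and are step functions of $t$ with rational values and breakpoints. We allow repetitions and order the list so that $u_r=1$ outside $[0,r]$. With $n=\lfloor T\rfloor$, define two elements of $\ell^2$ by
\[
 \Psi(M)=\big(2^{-r}\psi_{u_r}(M)\big)_{r\ge1},\qquad
 \hat\Psi_T=\Big(\frac{2^{-r}}n\sum_{j=0}^{n-1}\ \prod_{(t,w)\in N,\ 0\le t\le T}u_r(t-j,w)\Big)_{r\ge1}.
\]
Put $\mathbb L_T(M)=\|\hat\Psi_T-\Psi(M)\|_{\ell^2}$ and $\delta_T=T^{-a}$ for a fixed $a\in(0,1/2)$. We follow the pattern of the P-O estimator \cite{SY,Goda}, with minimum distance in place of the likelihood and a threshold as the selection step.

\begin{description}
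\item[Step 1.] Let $\hat K_T$ be the smallest $K$ such that $\min_{\M_K}\mathbb L_T\le\delta_T$. Let $\tilde M_T$ minimize $\mathbb L_T$ over $\M_{\hat K_T}$.
\item[Step 2.] Let $\hat{\mathcal J}_T$ be the set of components of $\tilde M_T$ whose absolute value or $L^1$ norm is at most $\delta_T$.
\item[Step 3.] Let $\check M_T$ minimize $\mathbb L_T$ over the models in $\M_{\hat K_T}$ whose components in $\hat{\mathcal J}_T$ vanish.
\end{description}
Minimizers are chosen measurably. If a step is impossible, the estimator is a fixed model.

Let $d(M,M')$ be the minimum of $1\wedge\|M-M'\|$ over relabellings, and let it be $1$ if the numbers of types differ.

\begin{theorem}\label{est}
Under Assumption \ref{asm}, the following statements hold.
\begin{enumerate}
\item[(i)] For every $L>0$ there is $C_L$ such that, with probability at least $1-C_LT^{-L}$, we have $\hat K_T=K^*$ and $\check M_T$ has the zero pattern of $M^*$ up to relabelling.
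\item[(ii)] For every $q\ge1$, $\ \sup_{T\ge1}E\big[\{\sqrt T\,d(\check M_T,M^*)\}^q\big]<\infty$.
\item[(iii)] Suppose that, among the models of $\M_{K^*}$ that vanish wherever the components of $M^*$ do, a neighbourhood of $M^*$ is the homeomorphic image of an open Euclidean set under a map $\theta\mapsto M(\theta)$. Suppose that this map is differentiable, with injective derivative, at the point $\theta^*$ corresponding to $M^*$. Then, after relabelling, $\check M_T=M(\check\theta_T)$ with probability tending to $1$, and $\sqrt T(\check\theta_T-\theta^*)$ has a centred Gaussian limit. The limit is that of the minimum distance estimator which is given $K^*$ and the zero pattern.
\end{enumerate}
\end{theorem}

The constants depend on $M^*$. No uniformity is claimed near models in which two types can be merged.

\section{Examples}

\subsection{Multivariate Hawkes process without labels}

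Let $\W$ be a single point. By Remark \ref{suff}, Theorem \ref{main} applies to every stationary subcritical multivariate Hawkes process with active components and distinct functions $\sum_yh_{yz}(t)$.

For instance, the three-dimensional process simulated in \cite[Section 5.1]{Goda} has the total outgoing kernels
\[
 0.2e^{-0.5t},\qquad 0.2e^{-0.9t}+0.1e^{-1.2t},\qquad 0.4e^{-0.6t}+0.2e^{-0.7t}.
\]
Its dimension, graph, baselines and kernels can therefore be recovered from one list of unlabelled times. To apply Theorem \ref{est}, let $\M_K$ consist of all models with kernels $\alpha_{yz}e^{-\beta_{yz}t}$, with $\beta_{yz}$ in a compact interval of $(0,\infty)$ and with bounds as in Assumption \ref{asm}. If the true model satisfies these bounds strictly, part (iii) applies to the baselines and to the pairs $(\alpha_{yz},\beta_{yz})$ of the present edges.

\subsection{Hawkes process with hidden topics}

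There are $d$ users, and user $i$ writes on topics $l=1,\dots,K_i$. A post of type $(i,l)$ shows its author $i$ and an independent text with an unknown density $F_{il}$. Such posts have the baseline $\mu_{il}$. A post of type $(j,l')$ raises their intensity by $f_{il,jl'}(t)$ at lag $t$, so a reply may inherit or change the topic. We call $\big(\sum_lf_{il,jl'}\big)_{i=1,\dots,d}$ the \emph{response profile} of $(j,l')$.

\begin{proposition}\label{topic}
Consider the subcritical models of this form in which every type is active and different topics of the same user have different response profiles. In this class, the observed law determines all $K_i$, $\mu_{il}$, $f_{il,jl'}$ and $F_{il}$, up to a permutation of the topics of each user.
\end{proposition}

A text may consist of a single word. There may be more topics than words, and two topics may have the same word distribution.

The hidden-topic version of the example in \cite{Goda} is $\mu_{il}=\mu_i\pi_{il}$ and $f_{il,jl'}(t)=\pi_{il}m_{ijl'}e^{-\beta_{ij}t}$, where $\pi_{il}$ is the frequency of topic $l$ for user $i$. The condition on the profiles says that, for each $j$, the vectors $(m_{ijl})_i$ are distinct. For a finite set of texts, Theorem \ref{est} applies to the reduction of this model. Its zero pattern tells which $m_{ijl}$ vanish.

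If topics are not inherited, a simpler argument also covers continuous hidden variables, such as Dirichlet topic proportions.

\begin{proposition}\label{iid}
Let the users have baselines $\mu_i>0$. Let every post of user $j$ receive an independent pair $(f,w)$ with law $P_j$. Here $w$ is the observed text, and the hidden profile $f=(f_i)_{i\le d}\in L^1_+(0,\infty)^d$ is added to the intensities. Suppose that the matrix $(E_{P_j}\|f_i\|_1)_{i,j}$ has spectral radius less than $1$. In this class, the stationary law of the times, users and texts determines all $\mu_i$ and $P_j$.
\end{proposition}

With independent texts, replacing the topic by its conditional probabilities gives a model of this class in which $f$ is a function of the user and the text. By Proposition \ref{iid}, it has the law of a hidden-topic model of the class only if the user and the text determine the true profile almost surely.

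\appendix
\section{Proofs}

\subsection{Proofs of Section 3}

\subsubsection*{The cluster intensity}

A \emph{configuration} is a sequence $\xi=((t_0,w_0),\dots,(t_n,w_n))$ with $n\ge0$ and $t_0<\dots<t_n$. Integration and ``almost every $\xi$'' refer to the measure $\prod_jdt_j\,\kappa(dw_j)$ for each $n$. A \emph{labelling} of $\xi$ is an element $\bz=(z_0,\dots,z_n)$ of $\Z^{n+1}$. Put
\begin{equation}\label{ck}
 p_z=\exp\Big(-\sum_y\Phi_{yz}\Big),\qquad c_y=p_y\mu_y,\qquad k_{yz}=p_yh_{yz}.
\end{equation}
Thus $p_z$ is the probability that an event of type $z$ has no child.

The total compensator of a cluster after its immigrant is $-\sum_j\log p_{z_j}$. By the likelihood formula for point processes, the Poisson process of labelled clusters therefore has the intensity
\begin{equation}\label{D}
 D(\xi,\bz)=c_{z_0}(w_0)\prod_{j=1}^n\ \sum_{i<j}k_{z_jz_i}(t_j-t_i,w_j).
\end{equation}
With $\Lambda_M(\xi)=\sum_{\bz}D(\xi,\bz)$, we obtain
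\begin{equation}\label{gf}
 \log\psi_u(M)=\int\Big(\prod_{(t,w)\in\xi}u(t,w)-1\Big)\Lambda_M(\xi)\,d\xi .
\end{equation}

For a translation-invariant function $\Lambda$ of configurations, let $\|\Lambda\|$ be the integral of $(n+1)|\Lambda|$ over the configurations with $t_0=0$. For a time interval $I$, we have $\int\#(\xi\cap I)\,|\Lambda(\xi)|\,d\xi=|I|\,\|\Lambda\|$. Since clusters have finite mean size, $\|\Lambda_M\|<\infty$.

\begin{lemma}\label{uniq}
If $\|\Lambda\|<\infty$ and $\int(\prod_\xi u-1)\Lambda(\xi)\,d\xi=0$ for every test function $u$, then $\Lambda=0$ a.e.
\end{lemma}

\begin{proof}
Let $I$ be a bounded interval. Restrict $\Lambda\,d\xi$ to the configurations that meet $I$, and take its image $\Lambda_I$ under $\xi\mapsto\xi\cap I$. This is a finite signed measure. After subtracting its total mass at the empty configuration, we get a measure with zero generating functional. Hence $\Lambda_I=0$.

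It follows that $\int f(\xi\cap I)1\{\xi\cap J\ne\emptyset\}\Lambda(\xi)\,d\xi=0$ for bounded measurable $f$ and intervals $J\subset I$. Let $I\uparrow\R$. By dominated convergence, $\Lambda=0$ a.e.\ on the configurations that meet $J$, and $J$ is arbitrary.
\end{proof}

Expanding the product in (\ref{D}) gives a sum over family trees. For a nonnegative matrix $b$, define
\begin{equation}\label{iter}
 e^{(0)}_z=1,\qquad e_z^{(N+1)}=\exp\Big(\sum_yb_{yz}e_y^{(N)}\Big).
\end{equation}
By the exponential formula, $e_z^{(N)}$ is the total weight of the trees with root type $z$ and height at most $N$, when the edges are weighted by nonnegative kernels with integrals $b_{yz}$.

\begin{lemma}\label{lump}
If a partition is lumpable for $k$, then $p$ is constant on its blocks and the partition is lumpable for $h$.
\end{lemma}

\begin{proof}
Take $b_{yz}=\|k_{yz}\|_1$. By induction, $e^{(N)}$ is constant on blocks. Moreover, $p_ze_z^{(N)}$ is the probability that a cluster with root type $z$ has height at most $N$. Thus $e_z^{(N)}\to1/p_z$, and $p$ is constant on blocks. The second claim follows from (\ref{ck}).
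\end{proof}

\begin{lemma}\label{smooth}
Formulas (\ref{ck}) and (\ref{D}) define a Fr\'echet differentiable map $M\mapsto\Lambda_M$ on an $L^1$ neighbourhood of each model. Its derivative is obtained by differentiating (\ref{D}) for each $n$.
\end{lemma}

\begin{proof}
The map $(\mu,h)\mapsto(c,k)$ is smooth. Choose a positive vector $r$ with $\Phi^\top r<r$. Put $e_z=(1+sr_z)/p_z$ and $b_{yz}=p_y\Phi_{yz}$. For small $s>0$,
\[
 \exp\Big(\sum_yb_{yz}e_y\Big)=p_z^{-1}\exp\big(s(\Phi^\top r)_z\big)<e_z .
\]
The inequality persists if $b_{yz}$ is replaced by $(1+\delta)(b_{yz}+\delta)$ with small $\delta>0$. For that matrix, the sequence (\ref{iter}) stays below $e$.

The part of $\Lambda$ on configurations with $n+1$ points is a continuous polynomial in $(c,k)$. By the bound just obtained, its norm is $O((n+1)(1+\delta)^{-n})$ uniformly on a complex $L^1$ ball around $(c,k)$. The series is therefore holomorphic on this ball and can be differentiated term by term.
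\end{proof}

\subsubsection*{Uncovering the labels}

The next proposition gives both theorems. In it, $c,\dot c,k,\dot k$ are arbitrary real integrable families, without any sign or stability condition. Let $D^\eta$ be (\ref{D}) with $c^\eta=c+\eta\dot c$ and $k^\eta=k+\eta\dot k$. Let $\dot D$ be the coefficient of $\eta$ in $D^\eta$.

We call a measurable statistic $B(\xi,\bz)$ \emph{balanced} if, for almost every $\xi$,
\[
 \sum_{\bz:\,B(\xi,\bz)=b}\dot D(\xi,\bz)=0\quad\text{for every value }b .
\]
A function of $\xi$ and of a balanced statistic is balanced. A partition of $\Z$ is called balanced if the sequence of the blocks of $z_0,\dots,z_n$ is a balanced statistic.

\begin{proposition}\label{key}
If $\sum_{\bz}\dot D(\xi,\bz)=0$ for almost every $\xi$, then some partition of $\Z$ is both balanced and lumpable for $k$.
\end{proposition}

We use the following theorem of Ax \cite{Ax}. \emph{If $b_1,\dots,b_r\in x\mathbb C[[x]]$ are linearly independent over $\mathbb Q$, then the field $\mathbb C(x)(b_1,\dots,b_r,e^{b_1},\dots,e^{b_r})$ has transcendence degree at least $r$ over $\mathbb C(x)$.}

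\begin{lemma}\label{ax}
Let $v_z\in\R[[x]]$ satisfy $v_z=e^{l_z}$ and $l_z=x\sum_ya_{yz}v_y$ for $z\in\Z$, where the $a_{yz}$ are real. Let $\mathcal L$ be the real span of the series $xv_y$. Then the series $e^l$, $l\in\mathcal L$, are linearly independent over $\R[x]$.
\end{lemma}

\begin{proof}
Take finitely many elements of $\mathcal L$. Together with the $l_z$, they generate a free abelian group. Its basis $b_1,\dots,b_r$ lies in $\mathcal L$ and is linearly independent over $\mathbb Q$.

Each $v_z$ is a Laurent monomial in the $e^{b_i}$. Hence each $b_i$ belongs to $\mathbb C(x)(e^{b_1},\dots,e^{b_r})$. By Ax's theorem, the $e^{b_i}$ are algebraically independent over $\mathbb C(x)$. Exponentials of distinct elements of the group are distinct Laurent monomials in them, so they are linearly independent.
\end{proof}

Fix a bounded measurable real function $\varphi$ on $\W$, and put
\[
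 g_z(t)=\sum_y\int k_{yz}(t,w)\varphi(w)\,\kappa(dw).
\]
We choose finite Borel versions, taking the same version for functions that agree a.e.

\begin{lemma}\label{step}
Let $\tau\in\R$. If $B$ is balanced and depends only on the points before $\tau$ and their labels, then
\[
 B'=\Big(B,\ \big(g_{z_j}(\tau-t_j)\big)_{j:\,t_j<\tau}\Big)
\]
is balanced.
\end{lemma}

\begin{proof}
By translation, we take $\tau=0$. There is nothing to prove for configurations with $t_0>0$. For the others, define
\[
 a_{yz}(s)=\int_s^\infty\!\!\int k_{yz}(t,w)\varphi(w)\,\kappa(dw)\,dt,\qquad
 A(\xi,\bz)=\sum_j\sum_ya_{yz_j}\big((-t_j)_+\big).
\]
We first show that $(B,A)$ is balanced on these configurations.

Split $\xi$ and $\bz$ into the past $(\xi^-,\bz^-)$, before time $0$, and the future $(\xi^+,\bz^+)$. By Fubini's theorem, almost every $\xi^-$ has the following property. For each level set $\mathcal S$ of $B(\xi^-,\cdot)$,
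\begin{equation}\label{hyp}
 \sum_{\bz^-\in\mathcal S}\sum_{\bz^+}\dot D(\xi,\bz)=0\quad\text{for almost every }\xi^+\text{ of every size.}
\end{equation}
Fix such $\xi^-$ and $\mathcal S$.

\medskip\noindent\emph{(a) A generating series for the future.}
Fix $n\ge0$, numbers $\gamma_1,\dots,\gamma_n\ge0$, and bounded measurable real functions $\chi_1,\dots,\chi_n$ on $\W$. We work in the ring
\[
 \R[[x]][\eta,\epsilon_1,\dots,\epsilon_n]/(\eta^2,\epsilon_1^2,\dots,\epsilon_n^2)
\]
and put
\[
 u(t,w)=x\varphi(w)+\sum_{a=1}^n\epsilon_a\chi_a(w)e^{-\gamma_at},\qquad t>0 .
\]
For weights $q\in\R^{\Z}$, let
\[
 G(\bz^-;q)=\int\sum_{\bz^+}D^\eta(\xi,\bz)\prod_{j:\,t_j>0}q_{z_j}u(t_j,w_j)\,d\xi^+,
\]
where futures of all sizes, including the empty one, are summed. Every coefficient of this formal series is a finite sum of absolutely convergent integrals.

Expanding (\ref{D}) assigns a parent to each future point. The future thus becomes a forest attached to the past points. The exponential formula gives
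\begin{equation}\label{G}
 G(\bz^-;q)=D^\eta(\xi^-,\bz^-)\exp\Big(\sum_{i:\,t_i<0}\sum_y\int_0^\infty\!\!\int k^\eta_{yz_i}(t-t_i,w)u(t,w)V_y(t)\,\kappa(dw)dt\Big).
\end{equation}
Here $V_z(t)$ is the generating series of the trees with a root of type $z$ at time $t\ge0$. It includes the weight $q_z$ of the root, and it satisfies
\begin{equation}\label{V}
 V_z(t)=q_z\exp\Big(\sum_y\int_0^\infty\!\!\int k^\eta_{yz}(s,w)u(t+s,w)V_y(t+s)\,\kappa(dw)ds\Big).
\end{equation}

\medskip\noindent\emph{(b) Reduction to a finite system.}
Let $\alpha$ run over the square-free monomials in $\eta,\epsilon_1,\dots,\epsilon_n$. Let $\gamma_\alpha$ be the sum of the $\gamma_a$ for which $\epsilon_a$ divides $\alpha$. Shifting a tree by $t$ multiplies each $\epsilon_a$ by $e^{-\gamma_at}$. Hence
\[
 V_z(t)=\sum_\alpha\alpha\,e^{-\gamma_\alpha t}V_z^\alpha,\qquad V_z^\alpha\in\R[[x]] .
\]
Write $v_z$ for the coefficient of the monomial $\alpha=1$. By (\ref{V}),
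\begin{equation}\label{v}
 v_z=q_z\exp\Big(x\sum_ya_{yz}(0)v_y\Big).
\end{equation}
The right-hand side of (\ref{V}) is $v_z$ times the exponential of a nilpotent element. For $\alpha\ne1$, comparison of coefficients therefore gives
\[
 V_z^\alpha=v_z\Big(x\sum_yV_y^\alpha\iint k_{yz}(s,w)\varphi(w)e^{-\gamma_\alpha s}\kappa(dw)ds+P_z^\alpha\Big).
\]
Here $P_z^\alpha$ is a real polynomial in $x$ and in the $V_y^{\alpha'}$ for proper divisors $\alpha'$ of $\alpha$. Its coefficients do not depend on $q$. This is a linear system for $(V_z^\alpha)_z$, and its determinant is a polynomial in $(x,v)$ that equals $1$ at $x=0$.

Let $\mathcal R$ be the ring of real rational functions of the indeterminates $x$ and $(v_z)_z$ that have a denominator identically equal to $1$ at $x=0$. By induction on $\alpha$, each $V_z^\alpha$ is the value at $(x,v)$ of an element of $\mathcal R$ that does not depend on $q$. By (\ref{G}), the coefficient of $\eta\epsilon_1\cdots\epsilon_n$ in $G(\bz^-;q)$ has the form
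\begin{equation}\label{form}
 e^{L(\bz^-)}R_{\bz^-}(x,v),\qquad L(\bz^-)=x\sum_{i:\,t_i<0}\sum_ya_{yz_i}(-t_i)v_y,
\end{equation}
where $R_{\bz^-}\in\mathcal R$ does not depend on $q$.

At $x=0$ we have $v=q$, and only futures with exactly $n$ points contribute to this coefficient. Since $q$ is arbitrary, we obtain the polynomial identity
\begin{equation}\label{zero}
 R_{\bz^-}(0,q)=\sum_{\bz^+\in\Z^n}I(\bz^-,\bz^+)\prod_{j=1}^nq_{z_j^+},
\end{equation}
where, with $\sigma$ running over the permutations of $\{1,\dots,n\}$,
\[
 I(\bz^-,\bz^+)=\int\dot D(\xi,\bz)\sum_\sigma\prod_{j=1}^n\chi_{\sigma(j)}(w_j^+)e^{-\gamma_{\sigma(j)}t_j^+}\,d\xi^+ .
\]

\medskip\noindent\emph{(c) Separation of the exponentials.}
Now take all $q_z=1$. By (\ref{v}), Lemma \ref{ax} applies with $l_z=x\sum_ya_{yz}(0)v_y$, and $L(\bz^-)\in\mathcal L$. By (\ref{hyp}) and (\ref{form}),
\[
 \sum_{\bz^-\in\mathcal S}e^{L(\bz^-)}R_{\bz^-}\big(x,(e^{l_z})_z\big)=0 .
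\]
Multiply by a common denominator that equals $1$ at $x=0$. The result is a linear relation among the $e^l$, $l\in\mathcal L$, with coefficients in $\R[x]$. By Lemma \ref{ax}, every coefficient is the zero polynomial. Their constant terms are given by (\ref{zero}). Thus, for every $l\in\mathcal L$,
\[
 \sum_{\substack{\bz^-\in\mathcal S,\ \bz^+\in\Z^n\\ L(\bz^-)+\sum_jl_{z_j^+}=l}}I(\bz^-,\bz^+)=0 .
\]
The coefficient of $x$ in $L(\bz^-)+\sum_jl_{z_j^+}$ is $A(\xi,\bz)$, which does not depend on the future times and marks. Sum over the $l$ whose coefficient of $x$ has a given value $b$. We find that the integrable function
\[
 \xi^+\longmapsto\sum_{\bz^-\in\mathcal S,\ \bz^+:\ A(\xi,\bz)=b}\dot D(\xi,\bz),
\]
extended symmetrically to $((0,\infty)\times\W)^n$, is orthogonal to all products $\prod_j\chi_j(w_j)e^{-\gamma_jt_j}$. By uniqueness of Laplace transforms it vanishes a.e. Only finitely many values $b$ occur for given $\xi^-$ and $n$. Hence $(B,A)$ is balanced on $\{t_0<0\}$.

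\medskip\noindent\emph{(d) From the sum to its terms.}
Fix two labellings $\bz,\bz'$ and an index $j$. On $\{t_j<0\}$, the function $t_j\mapsto A(\xi,\bz)-A(\xi,\bz')$ is absolutely continuous with derivative $g_{z_j}(-t_j)-g_{z'_j}(-t_j)$. The derivative of an absolutely continuous function vanishes a.e.\ on its zero set. So, for almost every $\xi$, the equality $A(\xi,\bz)=A(\xi,\bz')$ implies $g_{z_j}(-t_j)=g_{z_j'}(-t_j)$ for all past points. Thus $B'$ is a.e.\ a function of $(\xi,B,A)$, and it is balanced.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Write $z\sim z'$ if $\sum_yk_{yz}=\sum_yk_{yz'}$ a.e. We first show that this partition is balanced.

For $z\not\sim z'$, the functions $\varphi$ with $g_z=g_{z'}$ a.e.\ form a proper subspace of the bounded measurable functions. A real vector space is not a finite union of proper subspaces. We may therefore choose $\varphi$ so that $g_z=g_{z'}$ exactly when $z\sim z'$.

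The constant statistic is balanced by assumption. Let $Q$ be a finite set of rationals, and apply Lemma \ref{step} at its elements in increasing order. This shows that
\[
 B_Q=\big(g_{z_j}(\tau-t_j)\big)_{\tau\in Q,\ j:\,t_j<\tau}
\]
is balanced. There are countably many sets $Q$, so one null set of configurations serves for all of them.

If $z\not\sim z'$, the set $E=\{s>0:g_z(s)\ne g_{z'}(s)\}$ has positive measure. Hence $\bigcup_{\tau\in\mathbb Q}(\tau-E)$ has full measure in $\R$. For almost every $\xi$, there is therefore a finite $Q$ such that two labellings have the same $B_Q$ if and only if $z_j\sim z_j'$ for all $j$. This proves that $\sim$ is balanced.

Now let $\mathcal P$ be any balanced partition. Enlarge the mark space to $\W\times\mathcal P$. At the mark $(w,Y)$, multiply $c_y,\dot c_y,k_{yz},\dot k_{yz}$ by $1\{y\in Y\}$. The assumption of the proposition for this enlarged system says exactly that $\mathcal P$ is balanced. By the first part, the following refinement $\mathcal P'$ of $\mathcal P$ is balanced: two types $z,z'$ of a block remain together if $\sum_{y\in Y}k_{yz}=\sum_{y\in Y}k_{yz'}$ a.e.\ for all $Y\in\mathcal P$.

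Start from the partition with one block and repeat this refinement. After finitely many steps $\mathcal P'=\mathcal P$, which means that $\mathcal P$ is lumpable for $k$.
\end{proof}

\begin{remark}
Proposition \ref{key} is false without integrability. Take no marks and constant kernels $k_{11}=k_{13}=a$ and $k_{22}=k_{23}=b$, with $a>b>0$ and all other kernels zero. On $n+1$ points, the product in (\ref{D}) sums to $n!a^n$, $n!b^n$ and $n!\sum_{j=0}^na^jb^{n-j}$ for the three root types. These sums cancel for $\dot c=(a,-b,b-a)$ and $\dot k=0$. The only lumpable partition consists of singletons, and it is not balanced. Truncating these kernels shows that clusters of short duration alone cannot prove the proposition.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Let $M$ and $M'$ be reduced models with the same observed law and with type sets $\Z$ and $\Z'$. By (\ref{gf}) and Lemma \ref{uniq}, $\Lambda_M=\Lambda_{M'}$.

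Form their disjoint union, with zero kernels between $\Z$ and $\Z'$. Apply Proposition \ref{key} to it with $\dot k=0$, with $\dot c=c$ on $\Z$, and with $\dot c=-c'$ on $\Z'$. The assumption holds because $\sum_{\bz}\dot D=\Lambda_M-\Lambda_{M'}$. We get a balanced partition of $\Z\sqcup\Z'$. By Lemma \ref{lump}, it is lumpable for the kernels $h$ of the union, and $p$ is constant on its blocks.

The restrictions of this partition to $\Z$ and to $\Z'$ are lumpable. Since both models are reduced, each block contains at most one type of each model. Call a type \emph{paired} if its block has two elements.

Balance on configurations with one point gives $\sum_{z\in Y}\dot c_z=0$ for each block $Y$. Hence paired types have equal baselines and unpaired types have zero baseline.

Let $z\in\Z$ be paired with $z'$, and let $y\in\Z$. Apply lumpability to the block of $y$. If $y$ is paired with $y'$, it gives $h_{yz}=h'_{y'z'}$. If $y$ is unpaired, it gives $h_{yz}=0$. Therefore every type reachable from a nonzero baseline is paired. All types of $M$ are active, so all are paired, and the same holds for $M'$. The pairing is the required relabelling.

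The remaining assertions follow because reduction preserves the observed law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Let $(\dot c,\dot k)$ be the derivative of (\ref{ck}) in the direction $\dot M$. By (\ref{gf}) and Lemmas \ref{smooth} and \ref{uniq}, $\sum_{\bz}\dot D=0$ a.e. Since $M$ is reduced, Proposition \ref{key} and Lemma \ref{lump} show that the partition into singletons is balanced. Thus $\dot D(\xi,\bz)=0$ a.e.\ for every labelling. In particular, $\dot c=0$.

Take a chain $\bz=(z_0,\dots,z_n)$ with $\mu_{z_0}\ne0$ and all $h_{z_jz_{j-1}}\ne0$. Then $D(\xi,\bz)>0$ on a set of positive measure. Append a last point $(t,w)$ of type $y$. The product rule gives
\[
 D(\xi,\bz)\sum_{i=0}^n\dot k_{yz_i}(t-t_i,w)=0\quad\text{for a.e.\ }\xi,\ w\text{ and }t>t_n .
\]
By induction along the chain, $\dot k_{yz_n}=0$ for all $y$. Every type is active, so $\dot k=0$.

Put $r_y=-\dot p_y/p_y$. By (\ref{ck}), we now have $\dot\mu_y=r_y\mu_y$ and $\dot h_{yz}=r_yh_{yz}$. The definition of $p_z$ gives $r_z=\sum_y\iint\dot h_{yz}=(\Phi^\top r)_z$. Subcriticality forces $r=0$, and hence $\dot M=0$.
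\end{proof}

\subsection{Proofs of Section 4}

\begin{lemma}\label{stab}
Under Assumption \ref{asm}, each $\M_K$ is compact and $\Psi$ is continuous on it. The derivative $D\Psi(M^*)$ exists and is injective. For $K<K^*$, we have $\inf_{\M_K}\|\Psi(M)-\Psi(M^*)\|>0$. Finally, there is $C$ such that
\[
 d(M,M^*)\le C\,\|\Psi(M)-\Psi(M^*)\|\qquad\text{for all }M\in\M_{K^*}.
\]
\end{lemma}

\begin{proof}
Consider the solution of the equation defining $\mathcal E_m$ as a function of $(\beta_1,\dots,\beta_m)\in\mathbb B^m$ and of a unit vector of initial derivatives. The solutions decay exponentially, uniformly in these parameters. This gives a continuous map from a compact set into $L^1\setminus\{0\}$. Hence the $L^1$-bounded subsets of $\mathcal E_m$ are relatively compact, and $\M_K$ is compact. Differences of elements of $\mathcal E_m$ lie in $\mathcal E_{2m}$. So the directions $(M-M^*)/\|M-M^*\|$, for $M\in\M_{K^*}$, also form a relatively compact set.

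For $u=u_r$, the right-hand side of (\ref{gf}) is a linear functional of $\Lambda$ with norm at most $r$. By Lemma \ref{smooth} and the weights $2^{-r}$, $\Psi$ is Fr\'echet differentiable at every model. Moreover,
\[
 \Big|\int\Big(\prod_\xi u-\prod_\xi u'\Big)\Lambda\,d\xi\Big|\le\|\Lambda\|\int\max_w|u(t,w)-u'(t,w)|\,dt .
\]
By this bound and translation invariance, the $u_r$ can replace all test functions in Lemma \ref{uniq}. Thus $\Psi$ determines the observed law, and $D\Psi(M^*)$ is injective by Theorem \ref{local}.

By Theorem \ref{main}, a model with $\Psi(M)=\Psi(M^*)$ has at least $K^*$ types. If it has exactly $K^*$, it is a relabelling of $M^*$. The claim for $K<K^*$ follows by compactness.

Suppose that the last claim fails. Then $\|\Psi(M_n)-\Psi(M^*)\|/d(M_n,M^*)\to0$ along some sequence in $\M_{K^*}$. After relabelling and passing to a subsequence, $M_n\to M^*$ and $(M_n-M^*)/\|M_n-M^*\|$ converges to a unit vector $\dot M$. Then $D\Psi(M^*)\dot M=0$, a contradiction.
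\end{proof}

\begin{lemma}\label{mom}
The vector $Z_T=\sqrt T(\hat\Psi_T-\Psi(M^*))$ is bounded in $L^q(\ell^2)$ for every $q$. Every continuous linear functional of $Z_T$ has a centred Gaussian limit.
\end{lemma}

\begin{proof}
We use the projection method of \cite{Hannan,Wu}. Put $U_j=\big(2^{-r}\prod_{(t,w)\in N}u_r(t-j,w)\big)_r$. In coordinate $r$, the restriction to $[0,T]$ affects at most $r$ summands. So $\hat\Psi_T$ differs from $n^{-1}\sum_{j<n}U_j$ by $O(1/n)$.

Let $\zeta_i$ be the collection of clusters with immigrant in $[i,i+1)$, shifted by $-i$. The $\zeta_i$ are i.i.d. Replace one $\zeta_i$ by an independent copy. For $i\ge0$, this changes $U_0$ by at most $2^{-i}$. For $i<0$, it changes $U_0$ only if one of the clusters involved reaches time $0$. For small $\delta>0$, the matrix $\iint e^{\delta t}h^*_{yz}$ has spectral radius less than $1$. Hence the sum of $e^{\delta t}$ over a cluster started at $0$ has finite mean, and the last event has probability $O(e^{-\delta|i|})$.

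Let $P_i=E[\,\cdot\,|\,\zeta_l,\ l\le i]-E[\,\cdot\,|\,\zeta_l,\ l<i]$. These bounds give $\sum_i\|P_iU_0\|_q<\infty$ for every $q\ge2$. We have
\[
 \sum_{j<n}(U_j-EU_j)=\sum_{i\in\mathbb Z}\ \sum_{j<n}P_{i+j}U_j,
\]
and each inner sum is a martingale. Burkholder's inequality in Hilbert space bounds the $L^q$ norm by $C_q\sqrt n\sum_i\|P_iU_0\|_q$. This proves the first claim.

Up to boundary terms of order $1$, the part with $|i|\le I$ is a martingale with stationary ergodic increments. Its linear functionals satisfy the central limit theorem. The remaining part, divided by $\sqrt n$, tends to $0$ in $L^2$ as $I\to\infty$, uniformly in $n$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{est}]
Let $\Omega_T=\{\mathbb L_T(M^*)\le\epsilon\delta_T\}$, where $\epsilon<1$ and $2C\epsilon<1$ for the constant $C$ of Lemma \ref{stab}. By Lemma \ref{mom} and Markov's inequality, $P[\Omega_T^c]=O(T^{-L})$ for every $L$.

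Work on $\Omega_T$ with $T$ large. By Lemma \ref{stab}, $\hat K_T=K^*$ and
\[
 d(\tilde M_T,M^*)\le2C\,\mathbb L_T(M^*)<\delta_T .
\]
The nonzero components of $M^*$ eventually have norm greater than $2\delta_T$. So $\hat{\mathcal J}_T$ is the zero pattern of a relabelling of $M^*$. That relabelling is admissible in Step 3, and therefore
\[
 d(\check M_T,M^*)\le2C\,\mathbb L_T(M^*)=2C\,\|Z_T\|/\sqrt T .
\]
Relabel $\check M_T$ so that it attains this distance. Its components are nonzero wherever those of $M^*$ are, and it has at least as many zero components as $M^*$. Hence the two zero patterns agree, which proves (i). Statement (ii) follows from the last display, Lemma \ref{mom}, and the bound $d\le1$ on $\Omega_T^c$.

For (iii) we use the standard minimum distance argument \cite{Millar}. Let $H$ be the derivative of $\theta\mapsto\Psi(M(\theta))$ at $\theta^*$. It is injective by Lemma \ref{stab}. By the preceding paragraph, $\check\theta_T$ exists with probability tending to $1$, and $s_T=\sqrt T(\check\theta_T-\theta^*)$ is tight.

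Put $\bar s_T=(H^*H)^{-1}H^*Z_T$. Comparison of $\check\theta_T$ with $\theta^*+\bar s_T/\sqrt T$ gives
\[
 \|Z_T-Hs_T\|\le\|Z_T-H\bar s_T\|+o_p(1).
\]
Since $H\bar s_T$ is the orthogonal projection of $Z_T$ on the range of $H$, this implies $s_T-\bar s_T=o_p(1)$. Lemma \ref{mom} gives the Gaussian limit. The same expansion holds for the estimator that is given $K^*$ and the zero pattern.
\end{proof}

\subsection{Proofs of Section 5}

\begin{proof}[Proof of Proposition \ref{topic}]
Take the pair of the author and the text as the mark. By Theorem \ref{main}, the observed law determines the reduction. Successive mergers combine into a single lumpable partition, so the types of the reduction are the blocks of such a partition.

Types in a block have equal total outgoing kernels. Integration over the text shows that they have equal response profiles. Thus a block contains at most one type of each user.

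If a block $Y$ contains $(i,l)$, then at marks with author $i$ the reduction has the baseline $\mu_{il}F_{il}$ and the kernels $h_{YZ}=f_{il,z}F_{il}$ for $z\in Z$. At least one of these functions is nonzero, because $(i,l)$ is active. If $Y$ contains no type of user $i$, they all vanish at those marks. The reduction therefore shows which blocks contain a type of user $i$. Integration over the text and normalization recover $\mu_{il}$, $f_{il,z}$ and $F_{il}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{iid}]
The observed process is a Poisson cluster process with finite mean cluster size. By Lemma \ref{uniq}, its law determines the cluster intensity $\Lambda$.

Write $x=(j,w)$ for an observed mark, and let $F_j$ be the density of the text under $P_j$. Consider marks with $F_j(w)>0$. Given the mark $x$ of a post, let $J_n(\cdot\,|\,x)$ be the density for having exactly $n$ children, with given ordered delays and marks $x_1,\dots,x_n$. Then $J_0(x)=E[\exp(-\sum_i\|f_i\|_1)\,|\,x]>0$. Put
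\[
 c(x)=\mu_jF_j(w)J_0(x),\qquad k_n(\cdot\,|\,x)=\frac{J_n(\cdot\,|\,x)}{J_0(x)}\prod_{a=1}^nJ_0(x_a).
\]
The observed marks form a branching process. Hence $\Lambda(\xi)$ equals $c(x_0)$ times a sum over the family trees on $\xi$, in which a vertex with $n$ children contributes a factor $k_n$. Note that $k_0=1$.

Configurations with one point give $c$. On $n+1$ points, the only tree that involves $k_n$ is the star, and all other trees involve only $k_0,\dots,k_{n-1}$. Thus $\Lambda$ determines every $k_n$ by induction.

Since clusters are finite, $1/J_0(x)$ is the total $k$-weight of the trees with root mark $x$. This recovers $J_0$, and then $\mu_jF_j$ and all $J_n$. Given $x$, the delays and authors of the children form a Cox process directed by $f$. The law of a Cox process determines the law of its directing measure \cite{DVJ}. We thus obtain the conditional law of $f$ given $x$, and hence $P_j$.
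\end{proof}

\begin{thebibliography}{99}
\bibitem{AHL} G. Alexandrovich, H. Holzmann and A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika} 103, 2016.
\bibitem{AMR} E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 2009.
\bibitem{AGM} S. Arora, R. Ge and A. Moitra. Learning topic models: going beyond SVD. \emph{FOCS}, 2012.
\bibitem{Ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93, 252--268, 1971.
\bibitem{BLM} J. R. Baars, R. J. A. Laeven and M. R. H. Mandjes. Graphon Hawkes processes: sparse estimation and network recovery. arXiv:2610.16677, 2026.
\bibitem{BM} E. Bacry and J.-F. Muzy. First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. \emph{IEEE Trans. Inform. Theory} 62, 2016.
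\bibitem{Bed} S. Bedathur, I. Bhattacharya, J. Choudhari and A. Dasgupta. Discovering topical interactions in text-based cascades using hidden Markov Hawkes processes. \emph{ICDM}, 2018.
\bibitem{BK} D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. \emph{Ann. Math. Statist.} 28, 1957.
\bibitem{Bonnet} A. Bonnet, F. Cheysson, M. Martinez Herrera and M. Sangnier. Spectral analysis for the inference of noisy Hawkes processes. \emph{Scand. J. Stat.}, 2025.
\bibitem{Clinet} S. Clinet. Quasi-likelihood analysis for marked point processes and application to marked Hawkes processes. \emph{Stat. Inference Stoch. Process.} 25, 2022.
\bibitem{DVJ} D. J. Daley and D. Vere-Jones. \emph{An Introduction to the Theory of Point Processes}, Vols.\ I and II, 2nd ed. Springer, 2003 and 2008.
\bibitem{Feff} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10, 1994.
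\bibitem{GCR} E. Gassiat, A. Cleynen and S. Robin. Inference in finite state space non parametric hidden Markov models and applications. \emph{Stat. Comput.} 26, 2016.
\bibitem{Goda} M. Goda. Sparse estimation for generalized exponential marked Hawkes process. arXiv:2107.14004, 2021.
\bibitem{Hannan} E. J. Hannan. Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete} 26, 1973.
\bibitem{Hawkes} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58, 1971.
\bibitem{HO} A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11, 1974.
\bibitem{He} X. He, T. Rekatsinas, J. Foulds, L. Getoor and Y. Liu. HawkesTopic: a joint model for network inference and topic modeling from text-based cascades. \emph{ICML}, 2015.
\bibitem{IAK} H. Ito, S. Amari and K. Kobayashi. Identifiability of hidden Markov information sources and their minimum degrees of freedom. \emph{IEEE Trans. Inform. Theory} 38, 1992.
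\bibitem{JL} J. Jung and K. Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.
\bibitem{Kirby} J. Kirby. Exponential algebraicity in exponential fields. \emph{Bull. Lond. Math. Soc.} 42, 2010.
\bibitem{Link} J. Linkerh\"agner, M. Bortolasi, L. Baldassari, M. V. de Hoop and I. Dokmani\'c. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400, 2026.
\bibitem{Millar} P. W. Millar. A general approach to the optimality of minimum distance estimators. \emph{Trans. Amer. Math. Soc.} 286, 1984.
\bibitem{Ryden} T. Ryd\'en. On identifiability and order of continuous-time aggregated Markov chains, Markov-modulated Poisson processes, and phase-type distributions. \emph{J. Appl. Probab.} 33, 1996.
\bibitem{SY} T. Suzuki and N. Yoshida. Penalized least squares approximation methods and their applications to stochastic processes. \emph{Jpn. J. Stat. Data Sci.} 3, 2020.
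\bibitem{VS} R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.} 47, 2019.
\bibitem{Wu} W. B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 2005.
\bibitem{YZ} S.-H. Yang and H. Zha. Mixture of mutually exciting processes for viral diffusion. \emph{ICML}, 2013.
\end{thebibliography}

\end{document}
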